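# Limits to the suppression of rare fluctuations under noisy binary feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a free underdamped Brownian particle controlled by a spatially uniform feedback force. The detector returns one bit at fixed intervals and errs with probability $0<q<1/2$. We ask how far such feedback can reduce the probability that the kinetic energy exceeds a high threshold $E$. No protocol lowers the temperature in the Boltzmann factor. The best protocols for a given threshold gain only a power of $E$, and we obtain the exponent exactly. It is set by the Bhattacharyya distance of the detector in one dimension, and by Berlekamp's zero-rate feedback exponent in every higher dimension. Moreover, every protocol that keeps the effective temperature below that of the bath makes sufficiently large fluctuations more likely than in equilibrium. We also obtain the optimal exponent for the position in a one-dimensional underdamped harmonic trap whose period is incommensurate with the measurement interval.

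## I. Introduction

The second law under feedback control limits the reduction of entropy by the information gained in measurements [1]. Ito and Sano [2] applied this law to cold damping. For a one-dimensional Brownian particle in a steady state they obtained

$$\frac{T_{\rm eff}-T}{T}\ge -t_r\dot I, \tag{1}$$

where $T$ is the bath temperature, $T_{\rm eff}$ is the kinetic temperature, $t_r$ is the velocity relaxation time, and $\dot I$ is the mutual information gained per unit time. They illustrated Eq. (1) with a Gaussian detector and with a binary detector that sometimes reports the wrong sign of the velocity. In both models they took the cooled velocity distribution to be Maxwellian.

The mean kinetic energy under feedback is now well understood. Information bounds have been compared and sharpened, and Kalman filtering attains the sharp bound for Gaussian detectors [3–5]. Recent work treats uncertainty relations [6,7] and bounded controls [8], and control theory gives parallel bounds on quadratic costs [9]. These results do not determine the tail of the distribution. The closest results on large excursions concern unstable systems. For those, the moments that can be kept finite depend on the reliability of the channel [10], and a finite control alphabet cannot give a finite gain [11]. A Brownian particle poses a different problem, because it has a Gaussian tail even without control.

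In this paper we ask whether a particle cooled with the binary detector of Ref. [2] is also cold in its rare fluctuations. A Maxwellian at $T_{\rm eff}$ would exceed a high energy $E$ with probability about $e^{-E/k_BT_{\rm eff}}$. We show that, for uniform feedback forces and any nonzero error rate, the best attainable probability is the equilibrium one divided by a power of $E$. We determine this power over all protocols, with arbitrary memory and arbitrary yes–no measurements. We also show that cooling the bulk of the distribution necessarily enhances its far tail.

Our lower bound adapts the two- and three-message arguments of channel coding with feedback, due to Berlekamp [12]. The matching protocol in higher dimensions rests on a sharp inequality for random hyperplanes, which we prove below.

## II. System and feedback protocol

We study the Langevin equation in $d\ge1$ dimensions,

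$$m\ddot x+\gamma\dot x=F(t,y)+\xi(t), \tag{2}$$

where the components of $\xi$ are independent white Gaussian noises of intensity $2\gamma k_BT$. We measure time in units of $t_r=m/\gamma$ and the velocity $v=\dot x$ in units of $\sqrt{k_BT/m}$. Then $dv=(-v+F)dt+\sqrt2\,dW$. The initial velocity is Maxwellian at the bath temperature.

Measurements are performed at the times $t_i=i\tau$, $i\ge1$. The $i$-th measurement tests a sign $s_i=\pm1$, which may be any measurable function of the trajectory up to $t_i$ and of the earlier outcomes. The outcome is $y_i=s_i$ with probability $1-q$, and $y_i=-s_i$ otherwise. The errors are independent of each other and of the thermal noise, and $0<q<1/2$.

The force $F(t,y)$ is locally integrable in $t$ and depends on the outcomes obtained up to time $t$. As in the two models of Ref. [2], it is spatially uniform, so it depends on the particle only through the outcomes. Its strength is unrestricted. A *protocol* is a choice of the signs $s_i$ and the force $F$, possibly using an independent random seed.

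By linearity,

$$v_t=z_t+b_t,\qquad b_t=\int_0^t e^{-(t-t')}F(t',y)\,dt', \tag{3}$$

where $z$ is the uncontrolled, stationary Ornstein–Uhlenbeck process. The effective temperature is $T_{\rm eff}(t)=T\langle|v_t|^2\rangle/d$.

A speed $u$ corresponds to the kinetic energy $E=k_BTu^2/2$. In equilibrium it is exceeded with probability

$$Q(u)=\Pr(|z_t|>u)\asymp u^{d-2}e^{-u^2/2}, \tag{4}$$

where $\asymp$ means equality up to constant factors for large $u$. We define

$$\mathcal R_t(u)=\frac{\Pr(|v_t|>u)}{Q(u)},\qquad
\mathcal R^*(u)=\inf_{\text{protocols}}\ \limsup_{t\to\infty}\mathcal R_t(u). \tag{5}$$

The protocol in $\mathcal R^*(u)$ may be designed for the threshold $u$. The parameters $d$, $q$ and $\tau$ are fixed as $u\to\infty$. Positive constants $c$ and $C$ may depend on fixed parameters, but not on $u$ or $t$. In the lower bounds they are also independent of the protocol.

## III. Main result

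We define

$$\alpha_d=-\frac1\tau\times
\begin{cases}
\ln\left[2\sqrt{q(1-q)}\right] & (d=1),\\[3pt]
\ln\left[q^{1/3}(1-q)^{2/3}+q^{2/3}(1-q)^{1/3}\right] & (d\ge2).
\end{cases} \tag{6}$$

Here $1/\tau$ is the number of measurements per relaxation time.

**First result.** *In the setting of Sec. II there is $u_0$ such that every protocol satisfies*

$$\mathcal R_t(u)\ge c\,u^{-\alpha_d}\qquad(u\ge u_0,\ t\ge\ln u). \tag{7}$$

*The exponent is optimal:*

$$\mathcal R^*(u)=u^{-\alpha_d+o(1)}\qquad(u\to\infty). \tag{8}$$

*For $d=1$ we have $\mathcal R^*(u)\asymp u^{-\alpha_1}$. To attain these values, it suffices to measure the signs of velocity components along a preassigned periodic sequence of directions.*

Thus the Boltzmann factor keeps the bath temperature, and feedback can multiply it at best by $(E/k_BT)^{-\alpha_d/2+o(1)}$. The power law has a simple interpretation. A fluctuation that reaches the speed $u$ at time $t$ grows like $ue^{-(t-t')}$. It stands out from the thermal background for a time $\ln u$, which allows about $\tau^{-1}\ln u$ measurements. The probability that these measurements mislead the controller is a power of $u$.

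The quantity $\tau\alpha_1$ is the Bhattacharyya distance between the two output distributions of the detector. For $d\ge2$, $\tau\alpha_d$ is Berlekamp's zero-rate error exponent for the binary symmetric channel with feedback [12]. The optimal exponent therefore drops between one and two dimensions and then stays constant.

**Second result.** *In the setting of Sec. II, fix $0<\theta<1$. There is $u_1=u_1(d,q,\tau,\theta)$ such that, for every protocol and every time $t$ with $T_{\rm eff}(t)\le\theta T$,*

$$\mathcal R_t(u)\ge\exp\left[\sqrt d\,(1-\sqrt\theta)\,u\right]\qquad(u_1\le u\le e^t). \tag{9}$$

The restriction $u\le e^t$ disappears at long times. Hence a steadily cooled particle reaches very high speeds more often than an uncontrolled one, by an unbounded factor. This is consistent with Eq. (8), whose protocols are tuned to one threshold and use forces of order at most $u^{-1}\ln u$.

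For the last result we take $d=1$ and add the trap force $-\omega_0^2x$ in the scaled units, with $\omega=\sqrt{\omega_0^2-1/4}>0$. The particle starts in equilibrium, where $X=\omega_0x$ has unit variance. We define $\mathcal R_t^{\rm trap}$ and $\mathcal R^{*,\rm trap}$ by Eq. (5) with $X_t$ in place of $v_t$.

**Third result.** *In this trap, every protocol satisfies $\mathcal R^{\rm trap}_t(u)\ge c\,u^{-2\alpha_1}$ for large $u$ and $t\ge2\ln u$. If $\omega\tau/\pi$ is irrational, then*

$$\mathcal R^{*,\rm trap}(u)=u^{-2\alpha_1+o(1)}, \tag{10}$$

*and it suffices to measure the sign of the velocity.*

## IV. Proof

### A. Two identities

Set

$$\lambda=\tfrac12\ln\frac{1-q}{q},\qquad g(s)=\sqrt{q(1-q)}\,e^{\lambda s},\qquad \rho(x)=2\sqrt{q(1-q)}\cosh\lambda x .$$

Then $g(1)=1-q$ and $g(-1)=q$. The number $\rho_d=e^{-\tau\alpha_d}$ equals $\rho(0)$ for $d=1$ and $\rho(1/3)$ for $d\ge2$.

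Given the seed and the path $z$, a record $y$ of outcomes has probability

$$P(y|z)=\prod_i g(y_is_i). \tag{11}$$

By Eq. (3), $s_i$ is a function of the earlier outcomes and of $z$ up to $t_i$. For any signs $s^{(j)}$ and weights $w_j\ge0$ with sum one, the definition of $g$ gives

$$\sum_{y=\pm1}\prod_j g\big(ys^{(j)}\big)^{w_j}=\rho\Big(\sum_jw_js^{(j)}\Big). \tag{12}$$

The second identity describes a shift of a Gaussian variable. Let $\Xi$ be a centered Gaussian path, and let $\zeta=\zeta'+G\in\mathbb R^d$. Here $\zeta'$ is a linear function of $\Xi$, the vector $G\sim N(0,h^2I)$ is independent of $\Xi$, and $\zeta\sim N(0,\sigma^2I)$ with $0<h\le\sigma\le1$. Gaussian regression gives

$$\Xi=\eta+K\zeta,\qquad \zeta'=\eta'+(1-h^2/\sigma^2)\zeta,$$

where $K$ is a deterministic linear map and $(\eta,\eta')$ is independent of $\zeta$. Write $p_\sigma$ for the density of $N(0,\sigma^2I)$. For every function $\Psi\ge0$ and every $a\in\mathbb R^d$,

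$$\big\langle\Psi(\Xi)\,\mathbf 1_{|\zeta+a|>u}\big\rangle
=\int_{|r|>u}dr\,p_\sigma(r)\,e^{a\cdot r/\sigma^2}
\Big\langle\Psi(\eta+Kr)\,e^{-(a\cdot\eta'+|a|^2/2)/h^2}\Big\rangle . \tag{13}$$

To see this, integrate out $G$. The left side becomes $\int_{|r|>u}dr\,\langle\Psi(\Xi)\,p_h(r-\zeta'-a)\rangle$, and

$$p_h(r-\zeta'-a)=p_h(r-\zeta')\,e^{[a\cdot(r-\zeta')-|a|^2/2]/h^2}.$$

Averaging against $p_h(r-\zeta')$ amounts to conditioning on $\zeta=r$ and multiplying by $p_\sigma(r)$. Under this conditioning $r-\zeta'=h^2r/\sigma^2-\eta'$, which gives Eq. (13).

For $|a|\le1$, the last exponential in Eq. (13) lies between $1/B$ and $B$, where $B=e^{(|\eta'|+1)/h^2}$. We will always take $\Xi$ to be a path up to time $t-\tau$, so that $h$ is a fixed constant. For the free particle, $h^2=1-e^{-2\tau}$. The components of $\eta'$ have variance at most one, so $\langle B^2\rangle\le C$ and $\langle1/B\rangle\ge c$.

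### B. Lower bound

Let $L=\ln u>\tau$ and $t\ge L$. We condition on the past $\mathcal F$ up to time $t-L$, including the seed and the outcomes. The window $(t-L,t]$ contains $n\le L/\tau+1$ measurements, whose record we call $y$. Let $\zeta_{t'}$ be the part of $z_{t'}$ generated by the noise after $t-L$. It is independent of $\mathcal F$, and

$$v_t=\zeta_t+a(y),\qquad a(y)=z_{t-L}/u+b_t(y). \tag{14}$$

Each component of $\zeta_t$ has variance $\sigma^2=1-u^{-2}$. Since $u^2/\sigma^2=u^2+O(1)$, Eq. (4) gives $Q(u/\sigma)\ge cQ(u)$.

Suppose first that some record has $|a(y)|\ge\delta$, where $\delta>0$ is fixed. This record has probability at least $q^n$, whatever the noise does. Projecting $\zeta_t$ on the direction of $a(y)$, we find for large $u$

$$\Pr(|v_t|>u\,|\,\mathcal F)\ge q^n\Pr(\sigma N>u-\delta)\ge u^{-C}e^{\delta u}Q(u), \tag{15}$$

where $N$ is a standard normal variable. With $\delta=1$, this is stronger than the bound required in Eq. (7).

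It remains to treat a past for which $|a(y)|<1$ for every record. Exactly one measurement lies in $(t-\tau,t]$. We keep only the records in which its outcome is $+1$, bound its factor in Eq. (11) below by $q$, and write $y$ for the other $n-1$ outcomes. Their probability depends only on the path $\Xi=(\zeta_{t'})_{t'\le t-\tau}$. Equation (13) gives

$$\Pr(|v_t|>u\,|\,\mathcal F)\ge q\int_{|r|>u}dr\,p_\sigma(r)\,\big\langle H(r)/B\big\rangle,$$

$$H(r)=\sum_yP(y|\eta+Kr)\,e^{a(y)\cdot r/\sigma^2}.$$

For $d=1$, take $k=2$ opposite points $r_1,r_2$. For $d\ge2$, take the $k=3$ vertices of an equilateral triangle centered at the origin. Since $\sum_jr_j=0$, the shift $a(y)$ cancels in the arithmetic–geometric mean inequality:

$$\frac1k\sum_{j}H(r_j)\ge\sum_y\prod_{j}P(y|\eta+Kr_j)^{1/k}\ge\rho_d^{\,n-1}\ge u^{-\alpha_d}. \tag{16}$$

For the second inequality, we sum over the outcomes one at a time, starting with the last, and use Eq. (12). Each sum is at least $\rho(0)$. For $k=3$ it is at least $\rho(1/3)$, because the mean of three signs has modulus at least $1/3$. This step allows the signs to depend on the earlier outcomes.

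We average Eq. (16) over all orientations of the pair or triangle. It follows that, for every $\eta$, the mean of $H$ on each sphere about the origin is at least $u^{-\alpha_d}$. Hence

$$\Pr(|v_t|>u\,|\,\mathcal F)\ge c\,u^{-\alpha_d}Q(u/\sigma).$$

Averaging over $\mathcal F$ proves Eq. (7).

### C. Enhancement of the tail by cooling

Suppose that $\langle|v_t|^2\rangle\le d\theta$, and set $\delta_0=\sqrt d\,(1-\sqrt\theta)$. The Cauchy–Schwarz and triangle inequalities give

$$-\langle z_t\cdot b_t\rangle=d-\langle z_t\cdot v_t\rangle\ge\delta_0\sqrt d,\qquad\langle|b_t|^2\rangle^{1/2}\le2\sqrt d .$$

Since $\langle|z_t|\rangle<\sqrt d$, we can choose $\delta_2>\delta_1>\delta_0$ with $\delta_2\langle|z_t|\rangle<\delta_0\sqrt d$. By Hölder's inequality,

$$\delta_0\sqrt d\le\delta_2\langle|z_t|\rangle+2\sqrt d\,\langle|z_t|^4\rangle^{1/4}\Pr(|b_t|>\delta_2)^{1/4}.$$

Therefore $\Pr(|b_t|>\delta_2)\ge c_0$ for some $c_0=c_0(d,\theta)>0$.

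For large $u$, the event $|z_{t-L}|/u>\delta_2-\delta_1$ has probability at most $c_0/2$. By Eq. (14), with probability at least $c_0/2$ the past admits a record with $|a(y)|\ge\delta_1$. Equation (15) then gives $\mathcal R_t(u)\ge(c_0/2)u^{-C}e^{\delta_1u}$. This exceeds $e^{\delta_0u}$ for large $u$, which proves Eq. (9).

### D. An inequality for random hyperplanes

The lower bound for $d\ge2$ used only three directions of fluctuation. To match it, we must show that no other balanced family of directions is harder to control.

For unit vectors $\hat r,\hat r'$ and a uniformly random direction $\nu$, the mean of $\operatorname{sgn}(\nu\cdot\hat r)\operatorname{sgn}(\nu\cdot\hat r')$ is $f(\hat r\cdot\hat r')$, where $f(x)=(2/\pi)\arcsin x$ [13]. We call a finite family of unit vectors $\hat r_j$ with weights $w_j\ge0$ *balanced* if $\sum_jw_j=1$ and $\sum_jw_j\hat r_j=0$. We claim that every balanced family satisfies

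$$\sum_{j,k}w_jw_k\,f(\hat r_j\cdot\hat r_k)\le\frac19 . \tag{17}$$

The equilateral triangle gives equality. The left side is the mean square imbalance of a random hyperplane cut, which appears in graph bisection algorithms [14,15]. The Goemans–Williamson inequality [13] bounds it by $0.1214\ldots$, but we need the sharp constant.

Draw three vectors independently from the family. Let $A_1,A_2,A_3$ be the squared side lengths of the triangle they form. Its circumradius is at most one, so Heron's formula gives

$$\sum_{\rm cyc}A_1(A_2+A_3-A_1)=16\,(\text{area})^2\ge A_1A_2A_3 .$$

If two vertices coincide, both sides vanish. Schur's inequality for nonnegative numbers states that $\sum_{\rm cyc}A_1^2(A_2+A_3-A_1)\le3A_1A_2A_3$. Together these imply

$$\sum_{\rm cyc}A_1(3-A_1)(A_2+A_3-A_1)\ge0 .$$

The three terms have the same expectation. Write $A_1=2(1-x)$, where $x$ is the inner product of the two endpoints of that side. Because the family is balanced, averaging over the third vertex replaces $A_2+A_3$ by $4$. We obtain

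$$\langle x\rangle=0,\qquad\big\langle(1-x^2)(x+\tfrac12)\big\rangle\ge0, \tag{18}$$

where the first relation follows directly from balance.

By Eq. (18), it suffices to prove that

$$D(x)=\tfrac19+\tfrac89x-\kappa(1-x^2)(x+\tfrac12)-f(x)\ge0\qquad(-1\le x\le1)$$

for some $\kappa\ge0$. We choose

$$\kappa=\frac43\Big(\frac89-\frac4{\pi\sqrt3}\Big)=0.2050\ldots,$$

so that $D(-1/2)=D'(-1/2)=D(1)=0$. The second derivative is

$$D''(x)=\kappa(1+6x)-\frac2\pi\,x(1-x^2)^{-3/2}.$$

For $0\le s<1$, the bound $(1-s^2)^{-3/2}\ge1+3s^2/2$ gives

$$D''(-s)\ge0.2-0.6s+0.95s^3\ge0.2-0.4\sqrt{4/19}>0 .$$

On $[0,1)$ the function $D''$ is concave, positive at $0$, and tends to $-\infty$. It therefore changes sign exactly once, at some $x_*>0$. On $[-1,x_*]$ the function $D$ is convex with a double zero at $-1/2$, so it is nonnegative. On $[x_*,1]$ it is concave and nonnegative at both ends. This proves Eq. (17).

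### E. Optimal protocol

*Directions of measurement.* We set $\operatorname{sgn}0=1$. For $d\ge2$ and any $\delta>0$, there are $\epsilon>0$ and directions $\nu_1,\dots,\nu_M$ such that, for all unit vectors $\hat r,\hat r'$,

$$\frac1M\sum_{k}\operatorname{sgn}(\nu_k\cdot\hat r)\operatorname{sgn}(\nu_k\cdot\hat r')\le f(\hat r\cdot\hat r')+\delta,\qquad
\#\{k:|\nu_k\cdot\hat r|\le\epsilon\}\le\delta M. \tag{19}$$

To find them, choose $\epsilon$ so that the band $|\nu\cdot\hat r|\le\epsilon$ has spherical probability less than $\delta/2$, and draw the directions independently and uniformly. The sets involved are Boolean combinations of two half-spaces, so they form a class of finite Vapnik–Chervonenkis dimension. Empirical frequencies converge uniformly over such a class [16]. Hence Eq. (19) holds for some sample when $M$ is large.

For $d=1$ we take $M=1$, $\nu_1=1$, $\epsilon=1/2$ and $\delta=0$. In all dimensions we repeat the directions periodically and measure $s_i=\operatorname{sgn}(\nu_i\cdot v_{t_i})$.

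*Response to a block of outcomes.* Let $n$ be the largest multiple of $M$ with $n\tau\le\ln u$. For a block $y$ of $n$ consecutive outcomes, define

$$P_{\hat r}(y)=\prod_{i\in\text{block}}g\big(y_i\operatorname{sgn}(\nu_i\cdot\hat r)\big).$$

We construct vectors $\mu(y)$ with $|\mu(y)|\le2\lambda n$ such that, for every unit vector $\hat r$,

$$\sum_yP_{\hat r}(y)\,e^{\mu(y)\cdot\hat r}\le S_n=
\begin{cases}\rho(0)^n&(d=1),\\ (n+1)^M\rho\big(\sqrt{1/9+\delta}\big)^n&(d\ge2).\end{cases} \tag{20}$$

For $d=1$, the choice $\mu(y)=-\lambda\sum_iy_i$ gives equality.

For $d\ge2$, put $\phi_y(\hat r)=\ln P_{\hat r}(y)$. Let $\Phi_y$ be the supremum of $\sum_jw_j\phi_y(\hat r_j)$ over balanced families. It is the value at the origin of the least concave majorant of $\phi_y$ on the unit ball. A supporting hyperplane at the origin provides a vector $\mu(y)$ with

$$\phi_y(\hat r)+\mu(y)\cdot\hat r\le\Phi_y\quad\text{for all }\hat r .$$

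The function $\phi_y$ varies by at most $2\lambda n$. Taking $\hat r$ parallel to $\mu(y)$ therefore gives $|\mu(y)|\le2\lambda n$. The left side of Eq. (20) is at most $\sum_ye^{\Phi_y}$.

For a fixed balanced family, Eq. (12) gives

$$\sum_y\exp\Big[\sum_jw_j\phi_y(\hat r_j)\Big]=\prod_{i\in\text{block}}\rho(x_i),\qquad x_i=\sum_jw_j\operatorname{sgn}(\nu_i\cdot\hat r_j).$$

By Eqs. (17) and (19), the mean of $x_i^2$ over the block is at most $1/9+\delta$. The function $s\mapsto\ln\rho(\sqrt s)$ is increasing and concave. The product is therefore at most $\rho(\sqrt{1/9+\delta})^n$.

The function $\phi_y$ depends on $y$ only through the $M$ sums of outcomes belonging to the $M$ directions. These sums divide the blocks into at most $(n+1)^M$ classes. Within one class, all terms of the last sum over $y$ are equal. We may thus restrict the sum to one class and take the supremum over balanced families, which bounds the sum of $e^{\Phi_y}$ over that class by $\rho(\sqrt{1/9+\delta})^n$. Adding the classes proves Eq. (20).

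*Feedback force.* Let $\mu_i$ be the vector assigned to the block ending at $t_i$, with $\mu_i=0$ for $i<n$. We let $b_t$ be piecewise linear with $b_{t_{i+2}}=\mu_i/u$, starting from zero, and apply $F=\dot b+b$. For $t_{i+1}\le t<t_{i+2}$, the vector $ub_t$ is a convex combination of $\mu_{i-1}$ and $\mu_i$. Hence $b_t$ depends only on outcomes up to $t-\tau$. For large $u$ we also have $|b_t|\le2\lambda n/u\le1$.

Let $t\ge t_{n+2}$. We apply Eq. (13) with $\zeta=z_t$, $\sigma=1$ and $(Kr)_{t'}=e^{-(t-t')}r$. Write $\hat r=r/|r|$. Since $b_t\cdot r\le ub_t\cdot\hat r+|x|$ with $x=|r|-u$ on the domain of integration, we obtain

$$\Pr(|v_t|>u)\le\int_{|r|>u}dr\,p_1(r)\,e^{|r|-u}\sum_{k=i-1}^{i}
\Big\langle B\sum_yP(y|\eta+Kr)\,e^{\mu_k\cdot\hat r}\Big\rangle, \tag{21}$$

where $y$ now denotes the whole record up to $t_i$.

Consider either of the two blocks, and number its measurement times $t'_1<\dots<t'_n$. Then $t-t'_j\le(n-j+3)\tau$. On the path $\eta+Kr$, the velocity at time $t'_j$ is

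$$e^{-(t-t'_j)}r+\eta_{t'_j}+b_{t'_j},$$

and the first term has length at least $e^{(j-3)\tau}$. Let $J$ be the largest $j\le n$ with $|\eta_{t'_j}|+1\ge\epsilon e^{(j-3)\tau}$, or zero if there is none. The components of $\eta$ are centered Gaussians of variance at most one. Thus $\Pr(J=j)$ decays faster than any exponential in $j$, uniformly in $u$ and $t$. The Cauchy–Schwarz inequality gives $\langle Be^{2\lambda J}\rangle\le C$.

If $j>J$ and the direction $\nu$ used at $t'_j$ satisfies $|\nu\cdot\hat r|>\epsilon$, the tested sign is $\operatorname{sgn}(\nu\cdot\hat r)$. By Eq. (19), there are at most $J+\delta n$ exceptions. Given the earlier outcomes, the probability of the block is therefore at most $e^{2\lambda(J+\delta n)}P_{\hat r}$. The outcomes outside the block sum to one. By Eq. (20), each average in Eq. (21) is at most $Ce^{2\lambda\delta n}S_n$.

Finally, $\int_{|r|>u}dr\,p_1(r)e^{|r|-u}\le CQ(u)$. We conclude that

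$$\mathcal R_t(u)\le C\,e^{2\lambda\delta n}S_n,\qquad n=\tau^{-1}\ln u+O(1). \tag{22}$$

For $d=1$ this gives $\mathcal R^*(u)\le Cu^{-\alpha_1}$. For $d\ge2$ we let $u\to\infty$ at fixed $\delta$, and then let $\delta\to0$. Together with Eq. (7), this proves the first result.

### F. Harmonic trap

We write $X_t=Z_t+b_t$, where $Z$ is the uncontrolled position in the same units and $\ddot b+\dot b+\omega_0^2b=\omega_0F$. The noise in the last time interval of length $L$ contributes to $X_t$ the variance

$$\sigma^2=\frac{2\omega_0^2}{\omega^2}\int_0^Le^{-l}\sin^2\omega l\,dl=1-O(e^{-L}).$$

The same expression with $L=\tau$ defines $h^2>0$. We now take $L=2\ln u$, so that again $u^2/\sigma^2=u^2+O(1)$.

Section IV B applies with the following substitutions. The path $\Xi$ is the part of the position and velocity generated by the noise in $(t-L,t-\tau]$. The shift $a(y)$ is the contribution to $X_t$ of the state at $t-L$ and of the subsequent force. Since $n-1\le2\tau^{-1}\ln u$, we obtain the lower bound $c\,u^{-2\alpha_1}$.

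For the upper bound, we measure the sign of the velocity. The regression coefficient of the uncontrolled velocity at time $t-l$ on $Z_t$ is $(\omega_0/\omega)e^{-l/2}\sin\omega l$. Fix $0<\epsilon<1$. We choose a smooth function $\chi$ supported in $[\tau,L]$, with $|\chi|\le1$ and with $|\chi'|$ bounded independently of $u$, such that

$$\chi(l)=\operatorname{sgn}\sin\omega l\quad\text{if }2\tau\le l\le L-\tau\text{ and }|\sin\omega l|>\epsilon .$$

We apply the force that produces $b_t=-(\lambda/u)\sum_iy_i\,\chi(t-t_i)$. For large $u$, both $|b_t|$ and the velocity shift $|\dot b_t|/\omega_0$ are at most one. For $t>L$, Eq. (21) then holds with the single factor $e^{ub_t\hat r}$, where $\hat r=\pm1$, in place of the sum over two blocks.

There are $n=L/\tau+O(1)$ measurements with lag $l=t-t_i$ in $[\tau,L]$. We number them from the oldest, so that $ue^{-l/2}\ge e^{(j-1)\tau/2}$ at the $j$-th one. We define $J$ as before, using the velocity component of $\eta$ and the threshold $\epsilon e^{(j-1)\tau/2}$. An irrational rotation equidistributes uniformly in its starting point. Hence, for large $u$ and all $t$, at most $2\epsilon n$ lags have $|\sin\omega l|\le\epsilon$.

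With at most $J+2\epsilon n+2$ exceptions, the tested sign therefore equals $\hat r\chi(l)$. We sum over the outcomes, starting with the last. Each regular measurement contributes $\sum_yg(ys)e^{-\lambda ys}=\rho(0)$, and each exception contributes at most $e^\lambda$. Since $J$ has bounded exponential moments of every order,

$$\mathcal R_t^{\rm trap}(u)\le C\rho(0)^n\big[e^\lambda/\rho(0)\big]^{2\epsilon n}.$$

Letting $u\to\infty$ and then $\epsilon\to0$ proves Eq. (10).

## V. Models for cold damping

We now compare the tails in the two one-dimensional models of Ref. [2].

### A. Case 1

The Gaussian detector reports $y_i=v_{t_i}+\sigma_{\rm err}N_i$, where the $N_i$ are independent standard normal variables. The force is $-\gamma'y_i$ until the next measurement. With $k=\gamma'(1-e^{-\tau})$, the velocity obeys

$$v_{t_{i+1}}=(e^{-\tau}-k)v_{t_i}-k\sigma_{\rm err}N_i+G_i,$$

where the thermal increments $G_i$ have variance $1-e^{-2\tau}$. For small $k>0$, the steady state at the measurement times is Gaussian with variance

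$$\theta=\frac{1-e^{-2\tau}+k^2\sigma_{\rm err}^2}{1-(e^{-\tau}-k)^2}<1 .$$

Hence $\ln\mathcal R(u)\sim-(1/\theta-1)u^2/2$, and the tail is as cold as the bulk.

The mutual information per measurement, $\frac12\ln(1+\theta/\sigma_{\rm err}^2)$, is arbitrarily small for large $\sigma_{\rm err}$. Even so, at high thresholds this protocol outperforms every binary protocol of Sec. II. Mutual information therefore does not determine the limit on rare fluctuations.

### B. Case 2

The binary detector tests $s_i=\operatorname{sgn}v_{t_i}$, and the force is $-\gamma'y_i$ until the next measurement, with $\gamma'>0$. Since $|b_t|\le\gamma'$, we have

$$\mathcal R_t(u)\le Q(u-\gamma')/Q(u)\le Ce^{\gamma'u}.$$

For the converse, consider the two constant records in the window of Sec. IV B. Their shifts $a(y)$ differ by at least $2\gamma'(1-e^\tau/u)$. For any fixed $\delta<\gamma'$ and large $u$, one of them has $|a(y)|\ge\delta$, whatever the past. Equation (15) then gives

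$$\ln\mathcal R_t(u)=\gamma'u+o(u), \tag{23}$$

uniformly in $t\ge\ln u$.

The leading term is independent of $q$ and $\tau$. To this order, the tail is that of a particle pushed constantly in the wrong direction, however small the nonzero error rate is. The Maxwellian assumed for this model in Ref. [2] can thus describe only the bulk of the distribution. The general bound (1) does not rely on that assumption.

## VI. Discussion

We have determined the optimal exponent for the suppression of rare fluctuations by a uniform feedback force and a noisy binary detector. It differs from the information in Eq. (1), which is at most $I=\ln2+q\ln q+(1-q)\ln(1-q)$ per measurement. As $q\to1/2$, we have $\tau\alpha_1\sim I$, and $\tau\alpha_d\sim\frac89I$ for $d\ge2$. As $q\to0$, the information saturates at $\ln2$, whereas both exponents diverge. Improving an already accurate detector therefore adds little information but continues to improve the control of rare events.

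The proof of Eq. (9) used only that every outcome has probability at least $q$ in every state. It therefore holds for any detector with finitely many outcomes and this property. The results are asymptotic in the threshold, and we have not optimized $u_0$ or $u_1$. We have also not treated feedback that changes the shape of the potential, which the general framework of Ref. [2] permits. It would be interesting to find the exponent for such forces and for detectors with more outcomes, and to obtain the corresponding limit on escape times over a barrier.
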